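# How Large Must the Pilot Be? Labels and Rounds for D-Optimal Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal active inference, as proposed in OptAPI, learns its sampling policy from one labeled pilot. We determine how well this can be done for a $p$-dimensional mean with $k$ equally likely strata, a labeling fraction of at most $1/k$, and centered Gaussian prediction residuals of unknown covariance. Suppose $n_l$ pilot labels are collected in a fixed number $R$ of rounds, with $n_l$ at least a large multiple of $k+p$. We show that the minimax D-efficiency relative to the oracle policy has order
$$\min\{1,\ (n_l/p)^R/k\}.$$
For large $k$, any fixed efficiency below one therefore requires $\Theta(k+pk^{1/R})$ pilot labels. A single pilot needs order $kp$ labels, although $O(k)$ suffice for A-optimality. A second pilot round lowers the requirement to order $k+p\sqrt k$. The lower bound holds for all procedures and extends to the volume of arbitrary confidence sets. A subsampled majorize-minimize iteration attains the efficiency bound with no condition-number assumption.

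## 1 Introduction

### 1.1 Motivation and Problem Formulation

Active inference spends expensive labels where they reduce uncertainty most (Zrnic and Candès, 2024). For vector parameters, OptAPI (Anonymous, 2027) measures uncertainty by the determinant of the asymptotic covariance. Its policy weights prediction residuals by an inverse covariance matrix, so that directions of small scale count as much as directions of large scale.

This policy must be learned. OptAPI fits it on an i.i.d. pilot, and its Appendix G.7 finds that 95 pilot labels recover over 99% of oracle efficiency in a four-dimensional regression. Its theory does not address the pilot size. This leads to the following question.

*How close can any method come to the D-optimal policy with a given pilot, and what is lost by collecting that pilot all at once?*

We study multivariate mean estimation, the task of OptAPI's Section 4.1. Each unit belongs to a known stratum $J(X)$, uniform on $[k]$ with $k\ge2$, and has a label $Y\in\mathbb R^p$ with
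$$Y-f(X)\mid X\sim\mathcal N(0,M_{J(X)}).\tag{1.1}$$
The square-integrable predictor $f$ and the law of $X$ are known. The matrices $M_j\succ0$ are unknown. We take the labeling fraction to be $\rho\le1/k$, so the cap on sampling probabilities is inactive, as in OptAPI's Theorem 1. A lower bound in this favorable model also holds in every model containing it.

### 1.2 Contribution and Organization

- **A lower bound for every pilot.** For fixed $R$ and $n_l\ge k+p$, no procedure guarantees efficiency of larger order than $(n_l/p)^R/k$ (Theorem 1). The obstruction is that a few labels cannot reveal how many directions a stratum dominates.
- **A lower bound for every confidence set.** When the stratum means are unknown, changing the estimator or reusing pilot labels does not remove this loss (Theorem 3).
- **A matching algorithm.** For fixed $R$ and $n_l$ at least a large multiple of $k+p$, Algorithm 1 attains the efficiency bound up to a constant. It reaches efficiency $1-\epsilon$ with $O_\epsilon(R(k+pk^{1/R}))$ labels (Theorem 4).

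**Organization.** Section 2 discusses earlier work. Section 3 states the results, Section 4 gives the simplest hard example, and Section 5 concludes. The appendix proves the theorems.

## 2 Existing Works

**Active inference and pilot designs.** Active inference builds on prediction-powered inference (Angelopoulos et al., 2023). Kluger and Bates (2026) study inference after several sampling waves. Imberg et al. (2023) derive optimality conditions for D-optimal subsampling, and OptAPI gives a majorize-minimize (MM) iteration for the prediction-powered version. Learning an allocation for scalar responses is well studied, including small pilots and minimax lower bounds (Carpentier and Munos, 2012; Cai and Rafi, 2024; Aznag et al., 2026). We know of no earlier dimension-dependent lower bound for learning a D-optimal allocation.

**Leverage scores and limited adaptivity.** For rank-one matrices, the D-optimal fixed-point equation is a version of the $\ell_1$ Lewis-weight equation, which Cohen and Peng (2015) solve by iteration and recursive subsampling. Cohen et al. (2015) bound leverage overestimates by a leave-one-out argument and refine them by repeated undersampling. Our algorithm adapts these ideas to noisy observations of unknown covariances. Hiding an item among nested decoys is a familiar way to prove round lower bounds (e.g., Agarwal et al., 2017). Our additions are the covariance construction that hides the item and a nesting of blocks that makes the determinant bound tight.

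Table 1: Pilot size for a fixed efficiency in model (1.1), for large $k$.

| Criterion | Pilot rounds | Pilot size |
|---|---|---|
| A-optimality | 1 | $O(k)$ |
| D-optimality | 1, as in OptAPI | $\Theta(kp)$ |
| D-optimality | fixed $R$ | $\Theta(k+pk^{1/R})$ |
| D-optimality | unrestricted | $\Omega(k+p)$ and $O((k+p)\log k)$ |

## 3 Methodology

### 3.1 General Framework

Write $|q|=\sum_jq_j$. An *allocation* is a vector $q\ge0$ with $|q|=1$. It defines the policy $\pi(x)=k\rho\,q_{J(x)}$. With power tuning $\lambda=1$, the active mean estimator has asymptotic covariance $\operatorname{Cov}f(X)+\mathbb E[M_{J(X)}/\pi(X)]=V(q)/(k^2\rho)$, where
$$V(q)=B+\sum_{j=1}^k\frac{M_j}{q_j},\qquad B=k^2\rho\operatorname{Cov}f(X).$$
Any other $\lambda$ adds a positive semidefinite term. By Jensen's inequality, varying $\pi$ within a stratum cannot help either. The effective sample size relative to the oracle is therefore
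$$\operatorname{Eff}(q)=\min_{|q'|=1}\left\{\frac{\det V(q')}{\det V(q)}\right\}^{1/p},$$
which we set to zero if some $q_j=0$. Uniform sampling always has efficiency at least $1/k$.

An *$R$-round procedure* chooses in each round how many labels to request from each stratum, using earlier labels and internal randomness. It requests at most $n_l$ labels in total and outputs an allocation $\widehat q$. OptAPI's pilot is a one-round procedure.

A procedure *guarantees efficiency $\alpha$* if $\mathbb P\{\operatorname{Eff}(\widehat q)\ge\alpha\}\ge3/4$ on every instance of (1.1). Let $\mathcal E_R(n_l)$ be the supremum of the levels that can be guaranteed. Throughout, $C$ denotes a sufficiently large universal constant.

### 3.2 Limits of Learning the Oracle Design

**Theorem 1** (Round-limited lower bound)**.** *For every $R$-round procedure there is an instance of (1.1), with $f\equiv0$, on which*
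$$\operatorname{Eff}(\widehat q)\le\frac1k\left\{\frac{CR(n_l+k+p)}{p}\right\}^R$$
*with probability greater than $1/2$.*

**Theorem 2** (Any number of rounds)**.** *If $n_l\le(k+p)/24$, then every procedure has $\operatorname{Eff}(\widehat q)\le21/\sqrt k$ with probability greater than $1/2$ on some instance of (1.1).*

**Remark 1.** The trace criterion is much cheaper to learn. Take $\nu\ge3$ residuals per stratum, with second-moment matrix $\widehat M_j$, and use the plug-in Neyman rule $\widehat q_j\propto(\operatorname{tr}\widehat M_j)^{1/2}$. Independence across strata and Lemma A.1(ii) give
$$\mathbb E\operatorname{tr}V(\widehat q)\le(1-2/\nu)^{-1/2}\min_q\operatorname{tr}V(q)$$
in every dimension.

To cover arbitrary estimators, let the labels of stratum $j$ be $\mathcal N(\theta_j,M_j)$ with both parameters unknown. The target is $\theta=k^{-1}\sum_j\theta_j$. Set $B=0$ and let $q^\star$ be D-optimal. Ignoring rounding, the oracle stratified mean with $n_b$ labels has covariance $V(q^\star)/(k^2n_b)$. Let $v^\star$ be the volume of its 95% ellipsoid.

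**Theorem 3** (Arbitrary confidence sets)**.** *In this model, suppose a procedure uses at most $n_b\ge k+p$ labels in $R+1$ rounds and returns a set $\mathcal C$ with 95% coverage on every instance. Then on some instance, with probability greater than $1/2$,*
$$\{\operatorname{vol}(\mathcal C)/v^\star\}^{2/p}\ge k\left(\frac{p}{CRn_b}\right)^R.$$

### 3.3 Estimation

We maintain a vector $u>0$ that overestimates the optimal allocation in an average sense, and each round reduces our bound on its total mass. For singular $A\succeq0$, expressions involving $A^{-1}$ mean limits for $A+\zeta I$ as $\zeta\downarrow0$. These limits may be infinite.

Fix $\beta\in(0,1/6]$ with $\nu=2/\beta$ an integer, and an integer $m\ge2$. Set $T=\lceil\log_2m\rceil$ and $m_t=\lceil m(2/3)^{T-t}\rceil$. Given $u$ and a price $\gamma>0$, we *score* stratum $j$ against a matrix $A$ by drawing $\nu$ fresh residuals $x_s$ from it and computing
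$$w_j(A)=\min\left\{\frac{u_j}{\beta},\ \Big(\frac1{\nu\gamma}\sum_{s=1}^\nu x_s^\top A^{-1}x_s\Big)^{1/2}\right\}.\tag{3.1}$$
The second term estimates the MM update. The first limits it in directions not yet observed.

**One round: $\operatorname{Refine}(u,\gamma)$.** Put $\mu=u/|u|$ and $A_0=0$. For $t=1,\dots,T$, draw strata $J_1,\dots,J_{m_t}$ independently from $\mu$. For each, obtain a score $w_i$ against $A_{t-1}$ and one further residual $x_i$, and set
$$A_t=B+\frac1{m_t+1}\sum_{i=1}^{m_t}\frac{x_ix_i^\top}{\mu_{J_i}w_i}.$$
Return the scores of all $k$ strata against $A_T$.

The strata queried depend only on $u$ and internal randomness, so all labels can be requested at once. There are at most $4(\nu+1)m+\nu k$ of them.

### 3.4 Theoretical Guarantees

**Theorem 4** (Upper bounds)**.** *On every instance of (1.1), Algorithm 1 with suitable parameters satisfies the following.*

*(a) If $n_l\ge CR(k+p)$, it uses at most $n_l$ labels and, with probability at least $3/4$,*
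$$\operatorname{Eff}(\widehat q)\ge\frac1C\min\left\{1,\ \frac1k\Big(\frac{n_l}{CRp}\Big)^R\right\}.$$

*(b) For each $\epsilon\in(0,1/2]$, it uses at most $C_\epsilon R(k+pk^{1/R})$ labels and has $\operatorname{Eff}(\widehat q)\ge1-5\epsilon$ with probability at least $1-\epsilon$. Here $C_\epsilon$ depends only on $\epsilon$.*

**Corollary 1.** *Fix $R$. For $n_l\ge CR(k+p)$,*
$$\mathcal E_R(n_l)\asymp_R\min\{1,(n_l/p)^R/k\}.$$
*For $\alpha\in(0,1)$ and $k>(21/\alpha)^2$, the smallest pilot guaranteeing efficiency $\alpha$ has size $\asymp_{R,\alpha}k+pk^{1/R}$.*

*Proof.* The first claim combines Theorems 1 and 4(a). For the second, Theorem 2 forces $n_l>(k+p)/24$. Theorem 1 then forces $n_l\ge p(\alpha k)^{1/R}/(25CR)$. Theorem 4(b) gives the upper bound. □

**Algorithm 1** Multi-round pilot

**Input:** $B$, number of rounds $R$, and parameters $\epsilon\in(0,1]$, $\beta$, $m$.

1. **Initialize.** Set $u=(1,\dots,1)$.
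2. **Rounds $1,\dots,R-1$.** Replace $u$ by $\operatorname{Refine}(u,\epsilon p)$.
3. **Round $R$.** Compute $u^\gamma=\operatorname{Refine}(u,\gamma)$ for every grid price $\gamma=\epsilon p(1+\beta)^i\le p$, $i\ge0$. Use the same sampled strata and labels for all prices.
4. **Select.** Let $\widehat\gamma$ be the smallest grid price with $|u^\gamma|\le1+2\epsilon$, or $\epsilon p$ if there is none.

**Output:** $\widehat q=u^{\widehat\gamma}/|u^{\widehat\gamma}|$.

## 4 Example: Mean Estimation under Scale Disparity

Let $p=2kr$ and $f\equiv0$, and choose a random basis of $\mathbb R^p$. Give each stratum unit variance along its own $r$ basis vectors. Give one stratum, the *needle*, a very small additional variance along the remaining $p/2$ vectors. The proofs add a small multiple of $I$ to make these covariances nonsingular.

If $d_j$ is the rank of stratum $j$, then $\det V(q)\propto\prod_jq_j^{-d_j}$. The optimum is $q_j=d_j/p$, so the needle deserves more than half the budget, however small its extra variance is. Uniform sampling has efficiency $2(k+1)^{-(k+1)/(2k)}$, about $0.40$ for $k=20$.

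Yet the first $r$ labels of the needle look like those of any other stratum, because their extra components can be absorbed into a slight change of the unknown basis. This is the idea behind Theorem 2.

Theorem 1 makes two changes. It uses decoys with geometrically increasing ranks, so that a round removes only one level of them. It also places those decoys in directions dominated by another needle, so that the dimensions they occupy contribute to the loss as well.

## 5 Concluding Remark

In model (1.1), one round of order $k$ labels suffices to learn an A-optimal allocation, whereas a D-optimal allocation requires order $kp$. No choice of surrogate, power tuning or number of MM iterations avoids this cost. Further pilot rounds reduce it at the rate in Corollary 1.

Two questions remain. The bounds for unrestricted rounds differ by a factor $\log k$. Also, Theorem 4 learns an allocation, and we have not constructed a finite-sample confidence set matching Theorem 3.

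## References

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

Anonymous. OptAPI: Optimally active powered inference under label budget. Submission to ICLR, 2027.

A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.

Y. Cai and A. Rafi. On the performance of the Neyman allocation with small pilots. *Journal of Econometrics*, 2024.

A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

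M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

H. Imberg, M. Axelson-Fisk, and J. Jonasson. Optimal subsampling designs. arXiv:2304.03019, 2023.

D. M. Kluger and S. Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

# Appendix

**Overview.** Section A gives four lemmas. Section B proves Theorems 1–3, Section C proves Theorem 4, and Section D lists limitations.

## A Useful Lemmas

We view each stratum as an infinite stream of residuals, read in order. We write $\Pi_K$ for the coordinate projection onto $K\subseteq[p]$.

**Lemma A.1.** *(i) Let $Z_1,Z_2,\dots$ be square standard Gaussian matrices whose orders sum to at most $p$. With probability at least $1-t$, all satisfy $\|Z_j^{-1}\|_F^2\le p^3/t^2$.*

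*(ii) For $M\succ0$, the function $h_M(A)=1/\operatorname{tr}(A^{-1}M)$ is concave and nondecreasing on $A\succeq0$. For $\nu\ge3$ independent vectors $x_s\sim\mathcal N(0,M)$,*
$$\mathbb E\Big(\frac1\nu\sum_sx_s^\top A^{-1}x_s\Big)^{-1/2}\le\Big(\frac{h_M(A)}{1-2/\nu}\Big)^{1/2}.$$

*Proof.* (i) The quantity $\|Z^{-1}\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. Each distance has law $|\mathcal N(0,1)|$, so it is below $t/p$ with probability at most $t/p$. Take a union bound.

(ii) By Cauchy–Schwarz,
$$h_M(A)=\inf\{\operatorname{tr}(Z^\top AZ):\operatorname{tr}(Z^\top M^{1/2})=1\},$$
an infimum of nondecreasing linear functions of $A$. For singular $A$, both sides of the claimed inequality vanish. Otherwise the average is $1/h_M(A)$ times a convex combination of $\chi^2_\nu/\nu$ variables. Apply Jensen's inequality and $\mathbb E(\nu/\chi_\nu^2)=1/(1-2/\nu)$. □

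**Lemma A.2** (Masking)**.** *Let $\tau\le1/2$ and $\omega\le(\tau/4)^5p^{-6}$. Let $G$ be a $p\times p$ standard Gaussian matrix, and let $D_j,D_j'\succeq0$ be diagonal. Suppose the $D_j$ have disjoint supports $S_j$, and every entry of $D_j'$ is at most $\omega$ times every nonzero entry of $D_j$.*

*Given $G$, draw independent streams from $\mathcal N(0,G(D_j+D_j')G^\top)$. Retain the first $|S_j|$ residuals of stream $j$ if $D_j'\ne0$, and the whole stream otherwise. Replacing all $D_j'$ by zero changes the law of these retained residuals by at most $\tau$ in total variation.*

*Proof.* Restrict $D_j$ to $S_j$, and let $G_{S_j}$ denote the corresponding columns of $G$. If $D_j'\ne0$, the retained residuals are the columns of
$$G_{S_j}D_j^{1/2}Z_j+G(D_j')^{1/2}Z_j'=(G_{S_j}+GH_j)D_j^{1/2}Z_j,$$
where $Z_j,Z_j'$ are independent standard Gaussian matrices, $Z_j$ is square, and
$$H_j=(D_j')^{1/2}Z_j'Z_j^{-1}D_j^{-1/2}.$$
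Let $H$ have columns $H_j$ on these sets $S_j$ and zeros elsewhere. The perturbed data are then the unperturbed data with $G$ replaced by $G(I+H)$, and $H$ is independent of $G$.

Put $t=\tau/4$. Since $\mathbb E\sum_j\|Z_j'\|_F^2\le p^2$, Markov's inequality and Lemma A.1(i) give
$$\|H\|_F^2\le\omega p^5/t^3\le t^2/p$$
with probability at least $1-2t$. Condition on Gaussian coefficients for which this holds. The rows of $G(I+H)$ are independent with covariance $\Gamma=(I+H)^\top(I+H)$, and $\|\Gamma-I\|_F\le3t/\sqrt p\le1/2$.

Using $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence from the law of $G$ is at most $\frac p2\|\Gamma-I\|_F^2\le9t^2/2$. By Pinsker's inequality, the overall distance is at most $2t+3t/2\le\tau$. □

For the next lemma, fix integers $L\ge2$ and $r\ge1$. Put $r_0=0$ and $r_i=rL^{i-1}$, and assume $r_R\le p$. A stream of *level* $l\in\{0,\dots,R\}$ and *scale* $s$ has covariance
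$$\sum_{i=1}^l s\omega^i\sum_{r_{i-1}<a\le r_i}g_ag_a^\top,$$
where the $g_a\sim\mathcal N(0,I_p)$ are independent and private to that stream. Its rank is $r_l$.

**Lemma A.3** (Hidden needle)**.** *Take $\omega,\tau$ as in Lemma A.2. Give a group of $k'$ strata a common scale and independent levels with $\mathbb P(l\ge i)=L^{-i}$ for $0\le i\le R$. Choose $j^\star$ uniformly in the group and reset its level to $R$. Let all other streams be independent of this group. For every $R$-round procedure and every $b>0$,*
$$\mathbb P\{j^\star\text{ is read more than }r_R\text{ times, or }\widehat q_{j^\star}>b\}\le\frac{2n_l}{k'r}+\frac{L^R}{k'b}+2(R+1)\tau.$$

*Proof.* Let $\mathbb P_0$ be the law without the reset, and let $\mathbb P_j$ be the law given $j^\star=j$. Suppose an event $\mathcal A$ depends on stream $j$ only through its first $r_i$ residuals. By Lemma A.2, the law of these residuals at any level $l\ge i$ is within $\tau$ of their law at level $i$. Under $\mathbb P_0$, such levels have total probability $L^{-i}$. Hence
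$$\mathbb P_j(\mathcal A)\le L^i\,\mathbb P_0(\mathcal A)+2\tau.\tag{A.1}$$

Let $\mathcal A_{j,i}$ be the event that, for every $t\le i$, stream $j$ is read at most $r_t$ times in the first $t$ rounds. The event $\mathcal A_{j,i-1}\setminus\mathcal A_{j,i}$ depends on stream $j$ only through its first $r_{i-1}$ residuals. It requires more than $r_i-r_{i-1}\ge r_i/2$ requests to $j$ in round $i$. If that round has $n_i$ requests in total, (A.1) gives
$$\frac1{k'}\sum_j\mathbb P_j(\mathcal A_{j,i-1}\setminus\mathcal A_{j,i})\le\frac{L^{i-1}}{k'}\,\frac{2\mathbb E_0n_i}{r_i}+2\tau=\frac{2\mathbb E_0n_i}{k'r}+2\tau.$$
At most $1/b$ coordinates of $\widehat q$ exceed $b$. So (A.1) with $i=R$ gives
$$\frac1{k'}\sum_j\mathbb P_j(\mathcal A_{j,R},\ \widehat q_j>b)\le\frac{L^R}{k'b}+2\tau.$$
Add these bounds and use $\sum_in_i\le n_l$. □

**Lemma A.4** (Dominated directions)**.** *Let $B=0$ and $M_j=GW_jG^\top\succ0$. Let $K_0,\dots,K_h\subseteq[p]$ be disjoint, let $j_0,\dots,j_h$ be distinct strata, and let $\sigma_g>0$. Suppose that $W_{j_g}\succeq\sigma_g\Pi_{K_g}$ and that, for $a\in K_g$,*
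$$(W_{j_g})_{aa}\le2\sigma_g,\qquad(W_j)_{aa}\le2\sigma_g/k^2\quad(j\ne j_g).$$
*Then every allocation satisfies*
$$\operatorname{Eff}(q)\le3\prod_{g=0}^h(6\cdot2^gq_{j_g})^{|K_g|/p}.$$

*Proof.* Assume $q>0$. Put $W(q)=\sum_jW_j/q_j$ and $K=\bigcup_gK_g$. Choose an allocation $q'$ with $q'\ge q/3$, $q_j'\ge1/(3k)$ and $q_{j_g}'\ge2^{-g-1}/3$. Then $W(q')\preceq3W(q)$, and for $a\in K_g$,
$$W(q')_{aa}\le3\sigma_g(2^{g+2}+2)\le18\cdot2^g\sigma_g.$$
The Fischer and Hadamard inequalities give
$$\det W(q')\le3^p\det W(q)_{K^c,K^c}\prod_g(6\cdot2^g\sigma_g)^{|K_g|}.$$
The matrix $W(q)$ dominates $\sum_g\sigma_g\Pi_{K_g}/q_{j_g}$, which is supported on $K$. Its Schur complement on $K$ therefore dominates the same matrix, so
$$\det W(q)\ge\det W(q)_{K^c,K^c}\prod_g(\sigma_g/q_{j_g})^{|K_g|}.$$
Divide the two bounds. The factors $\det(G)^2$ cancel in the efficiency. □

## B Proofs for the Lower Bounds

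**Proof of Theorem 1.**

*Step 1: Parameters.* Put $\bar n=n_l+k+p$. For $g\ge0$, define
$$\delta_g=2^{-g-5},\qquad L_g=8^g\lceil2^{14}R\bar n/p\rceil,\qquad b_g=2^7\,4^gL_g^R/k.$$
We prove $\operatorname{Eff}(\widehat q)\le18\cdot8^{R+1}b_0$, which gives the theorem with $C=2^{33}$. This is trivial if $b_0>1$. Otherwise, let $h$ be the largest index with $b_h\le1$.

For $g\le h$, take disjoint groups of $k_g=\lfloor k2^{-g-1}\rfloor$ strata. Since $b_g\le1$, we have $k_g\ge k2^{-g-2}\ge L_g^R$. Put $r^{(g)}=\lfloor2\bar n/(\delta_gk_g)\rfloor\ge1$. Then
$$\frac{2n_l}{\delta_g}\le k_gr^{(g)}\le\frac{2\bar n}{\delta_g},\qquad\frac{L_g^R}{k_gb_g}\le\delta_g.\tag{B.1}$$
Finally, set
$$\tau=\frac1{64(R+1)(h+1)},\quad\omega=\frac{(\tau/4)^5}{p^6k^2},\quad s_g=\omega^{(R+1)(h-g)},\quad\sigma_g=s_g\omega^{R+1}.$$

*Step 2: A reference experiment.* Generate the groups independently as in Lemma A.3, with parameters $L_g,r^{(g)},s_g$ and needles $j_g$. Give all remaining strata covariance zero.

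The needle of group $g$ has rank $r^{(g)}L_g^{R-1}\le k_gr^{(g)}/L_g$. Every other stratum in the group has expected rank at most $Rr^{(g)}/L_g$. The expected sum of ranks in the group is thus at most
$$\frac{2Rk_gr^{(g)}}{L_g}\le\frac{4R\bar n}{\delta_gL_g}\le\delta_g\,p2^{-g-2}.$$
In particular, the needle's rank is at most $p$, as Lemma A.3 requires.

Say that the levels *fit* if the ranks in each group $g$ sum to at most $p2^{-g-2}$. Let $\mathcal G$ be the event that, for every $g\le h$, needle $j_g$ is read no more often than its rank and $\widehat q_{j_g}\le b_g$. Markov's inequality, Lemma A.3 and (B.1) give
$$\mathbb P(\text{fit},\ \mathcal G)\ge1-\sum_{g\le h}\{3\delta_g+2(R+1)\tau\}\ge25/32.$$

*Step 3: The hard instance.* Partition $[p]$ into the blocks
$$K_g=\{a:p2^{-g-1}<a\le p2^{-g}\},\qquad g\ge0.$$
We have $|K_{g+1}|\ge\lfloor p2^{-g-2}\rfloor$. When the levels fit, we can therefore realize the private vectors of group $g$ as distinct columns, indexed in $K_{g+1}$, of one Gaussian matrix $G$. The reference covariances become $GD_jG^\top$ with diagonal $D_j$.

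Set $D_{j_g}'=\sigma_g\Pi_{K_g}$, and $D_j'=0$ for all other strata. Define
$$M_j=G(D_j+D_j')G^\top+\zeta I,\qquad\zeta=\frac{\sigma_0}{2^{10}p^3k^2}.$$
The term $\zeta I$ adds independent noise of known law. We regard this noise as part of the procedure's internal randomness, including in Step 2.

Given the levels and needles, $\mathcal G$ is determined by that randomness and the residuals retained in Lemma A.2. Adding the $D_j'$ therefore lowers its probability by at most $\tau\le1/128$.

Call the instance *admissible* if the levels fit, $\|G^{-1}\|_F^2\le2^{10}p^3$ and $\|G\|_F^2\le32p^2$. The two conditions on $G$ fail with total probability at most $1/16$. Hence
$$\mathbb P(\mathcal G\mid\text{admissible})\ge\mathbb P(\mathcal G,\ \text{admissible})\ge91/128>0.7.\tag{B.2}$$

*Step 4: Efficiency.* On an admissible instance, take $W_j=D_j+D_j'+\zeta G^{-1}G^{-\top}$. The last term has diagonal entries at most $\sigma_0/k^2\le\sigma_g/k^2$. Only group $g-1$ has private columns in $K_g$, and their variances are at most $\omega s_{g-1}=\omega\sigma_g\le\sigma_g/k^2$. So Lemma A.4 applies.

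We have $b_g>1$ for $g>h$, and $2^gb_g=b_08^{(R+1)g}$. Also $\sum_g|K_g|=p$ and $\sum_gg|K_g|=\sum_{g\ge1}\lfloor p2^{-g}\rfloor\le p$. On $\mathcal G$, it follows that
$$\operatorname{Eff}(\widehat q)\le3\prod_{g\ge0}\big(6b_08^{(R+1)g}\big)^{|K_g|/p}\le18\cdot8^{R+1}b_0.$$
By (B.2), this has probability greater than $0.7$ on some fixed admissible instance. □

**Proof of Theorem 2.** Put $r=\lfloor p/(2k)\rfloor$, $\tau=1/16$ and $\sigma_0=\omega=(\tau/4)^5p^{-6}$. Give each stratum $r$ private columns outside $K_0$, with unit variance. Choose $j_0$ uniformly, set $D_{j_0}'=\sigma_0\Pi_{K_0}$, and define $M_j$ as in Step 3 above.

Without $D_{j_0}'$, the data are independent of $j_0$. Since $k(r+1)\ge\max(k,p/2)\ge(k+p)/3$, stream $j_0$ is read more than $r$ times with probability at most $3n_l/(k+p)\le1/8$. Also $\mathbb P(\widehat q_{j_0}>8/k)\le1/8$.

Adding $D_{j_0}'$ costs probability at most $1/16$ by Lemma A.2. Requiring $\|G^{-1}\|_F^2\le2^{10}p^3$ costs at most $1/32$. So on some fixed instance satisfying this requirement, $\widehat q_{j_0}\le8/k$ with probability greater than $1/2$. For $k\ge48$, Lemma A.4 and $|K_0|\ge p/2$ then give
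$$\operatorname{Eff}(\widehat q)\le3(48/k)^{1/2}\le21/\sqrt k.$$
For $k<48$ the claim is trivial. □

**Proof of Theorem 3.** Draw the covariances from the prior in the proof of Theorem 1, with $n_l=n_b$, conditioned on admissibility. Independently draw $\theta_j\sim\mathcal N(0,33p^2I)$. Admissibility implies $M_j\preceq33p^2I$.

Let $N_j$ be the total number of labels taken from stratum $j$. These counts are decided after $R$ rounds. The shifts $\theta_j$ can be simulated by internal randomness, so $\widehat q_j\propto N_j+1$ is the output of an $R$-round procedure for centered streams. By (B.2), the bound of Theorem 1 holds for $\widehat q$ with probability greater than $0.7$.

Given the covariances and the whole transcript, the $\theta_j$ are independent Gaussians with precisions
$$N_jM_j^{-1}+(33p^2)^{-1}I\preceq(N_j+1)M_j^{-1}.$$
Since $\sum_j(N_j+1)\le2n_b$, the posterior covariance of $\theta$ dominates $S=V(\widehat q)/(2k^2n_b)$. Its posterior density is thus at most $(\det S)^{-1/2}$. Coverage now implies
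$$\mathbb P\{\operatorname{vol}(\mathcal C)\le0.1(\det S)^{1/2}\}\le0.05+0.1.$$

The 95% quantile of $\chi_p^2$ is at most $20p$. A ball of radius $\sqrt{20p}$ has volume at most $C_1^{p/2}$ for a universal $C_1$. With probability greater than $0.55$, both the efficiency bound and the following inequality therefore hold:
$$\{\operatorname{vol}(\mathcal C)/v^\star\}^{2/p}\ge\frac1{200\,C_1\operatorname{Eff}(\widehat q)}.$$
Use $n_b+k+p\le2n_b$, and fix an instance by averaging. □

## C Proofs for the Multi-Round Pilot

Let $q^\circ$ minimize $\log\det V(q)+\epsilon p|q|$ over $q>0$ with $|q|\le1$. It exists because the objective diverges as any $q_j\to0$. Write $V_\circ=V(q^\circ)$. Comparison with the optimal allocation gives
$$\det V_\circ\le e^{\epsilon p}\min_{|q|=1}\det V(q).\tag{C.1}$$
The first-order conditions give a price $\gamma_\circ\ge\epsilon p$, equal to $\epsilon p$ if $|q^\circ|<1$, such that
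$$\operatorname{tr}(V_\circ^{-1}M_j)=\gamma_\circ(q_j^\circ)^2,\qquad\gamma_\circ|q^\circ|=p-\operatorname{tr}(V_\circ^{-1}B).\tag{C.2}$$
In particular, $\gamma_\circ\le p$. Put
$$\kappa=(1-\beta)^{-3}\le1+6\beta,\qquad d=\min\{p,\ \gamma_\circ|q^\circ|+3\beta p\},\qquad\vartheta=\frac{18p}{\beta^3m}.$$

**Lemma C.1** (One round)**.** *Let $\gamma\le\gamma_\circ$. Suppose the random input $u>0$ satisfies $\mathbb E|u|<\infty$ and $\mathbb E(1/u_j)\le\kappa/q_j^\circ$ for all $j$. Then $u'=\operatorname{Refine}(u,\gamma)$ satisfies*
$$\mathbb E(1/u_j')\le\kappa/q_j^\circ,\qquad\mathbb E|u'|\le(1+\beta)d/\gamma+\vartheta\,\mathbb E|u|.$$

*Proof.* *(i) The scores are not too small.* We show by induction that $\mathbb EA_t\preceq\kappa V_\circ$, which holds for $t=0$. Given this bound, (3.1), Lemma A.1(ii), Jensen's inequality and (C.2) yield
$$\mathbb E\frac1{w_j(A_t)}\le\frac{\beta\kappa}{q_j^\circ}+\left\{\frac{\gamma\,h_{M_j}(\kappa V_\circ)}{1-\beta}\right\}^{1/2}\le\frac{\beta\kappa+\sqrt{\kappa/(1-\beta)}}{q_j^\circ}=\frac\kappa{q_j^\circ}.$$
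Let $A_{t+1}^+$ be $A_{t+1}$ with one extra, conditionally independent summand of the same law. Then
$$\mathbb EA_{t+1}\preceq\mathbb EA_{t+1}^+=B+\sum_jM_j\,\mathbb E\frac1{w_j(A_t)}\preceq\kappa V_\circ.$$
This closes the induction. Taking $t=T$ proves the first claim.

*(ii) Leave-one-out.* Condition on $\mathcal F=\sigma(u,A_{t-1})$. Then $A_t=B+\sum_{i\le m_t}z_iz_i^\top$ with i.i.d. vectors $z_i$. For a fresh copy $z$, put $\ell=z^\top A_t^{-1}z$ and $\psi(\ell)=\ell/(1+\ell)$, with $\psi(\infty)=1$.

First replace $A_t$ by $A_t+\zeta I$, and call the resulting quadratic form $\ell^\zeta$. The Sherman–Morrison formula and exchangeability give
$$(m_t+1)\,\mathbb E[\psi(\ell^\zeta)\mid\mathcal F]\le p-\mathbb E[\operatorname{tr}\{(A_t^++\zeta I)^{-1}B\}\mid\mathcal F].$$
The map $A\mapsto\operatorname{tr}(A^{-1}B)$ is convex and nonincreasing. By (i), the expected right side is therefore at most $p-\operatorname{tr}\{(\kappa V_\circ+\zeta I)^{-1}B\}$. Let $\zeta\downarrow0$, and use (C.2) and $1-1/\kappa\le3\beta$:
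$$(m_t+1)\,\mathbb E[\psi(\ell)\mid\mathcal F]\le p,\qquad(m_t+1)\,\mathbb E\psi(\ell)\le d.\tag{C.3}$$

*(iii) The total mass.* Draw a fresh $J\sim\mu$. Compute $w^-=w_J(A_{t-1})$ from one fresh batch, and $w=w_J(A_t)$ from another batch $x_1,\dots,x_\nu$. Define
$$Q_t=\mathbb E\sum_jw_j(A_t)=\mathbb E(w/\mu_J).$$
Each vector $x_s/\{(m_t+1)\mu_Jw^-\}^{1/2}$ is a fresh copy of $z$, so its quadratic form $\ell_s$ satisfies (C.3). By (3.1),
$$\Big(\frac w{\mu_J}\Big)^2\le\frac{w^-}{\mu_J}\cdot\frac{m_t+1}{\nu\gamma}\sum_s\ell_s.$$
If all $\ell_s\le\beta$, then $\ell_s\le(1+\beta)\psi(\ell_s)$. The arithmetic–geometric mean inequality then gives
$$\frac w{\mu_J}\le\frac{w^-}{2\mu_J}+\frac{(1+\beta)(m_t+1)}{2\nu\gamma}\sum_s\psi(\ell_s).$$
By (C.3) and a union bound, the complementary event has probability at most $2\nu p/(\beta m_t)$ given $\mathcal F$. On it, we use $w/\mu_J\le|u|/\beta$. Hence
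$$Q_t\le\frac12Q_{t-1}+\frac{(1+\beta)d}{2\gamma}+\frac{2\nu p}{\beta^2m_t}\,\mathbb E|u|.$$
Now $Q_0=\mathbb E|u|/\beta$, $2^{-T}\le1/m$ and $\sum_t2^{-(T-t)}/m_t\le4/m$. Therefore
$$\mathbb E|u'|=Q_T\le\frac{(1+\beta)d}\gamma+\frac{9\nu p}{\beta^2m}\,\mathbb E|u|.$$
Since $\nu=2/\beta$, this is the second claim. □

**Proof of Theorem 4.** In both parts we will have $\vartheta\le1/2$. The initial vector satisfies the hypothesis of Lemma C.1 because $q_j^\circ\le1$. After $R-1$ rounds at price $\epsilon p$, the lemma gives $\mathbb E|u|\le4/\epsilon+\vartheta^{R-1}k$.

Let $\gamma_1$ be the largest grid price not exceeding $\gamma_\circ$, so that $\gamma_1\ge\gamma_\circ/(1+\beta)$. For $v=u^{\gamma_1}$, one more application gives
$$\mathbb E\frac1{v_j}\le\frac\kappa{q_j^\circ},\qquad\mathbb E|v|\le\frac{(1+\beta)d}{\gamma_1}+\frac{4\vartheta}\epsilon+\vartheta^Rk.\tag{C.4}$$
We also use
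$$\{\det V(v)/\det V_\circ\}^{1/p}\le p^{-1}\operatorname{tr}\{V_\circ^{-1}V(v)\}.\tag{C.5}$$

*(a)* Take $\epsilon=1$, $\beta=1/6$ and $m=\lfloor n_l/(104R)\rfloor$. For large enough $C$, the algorithm uses at most $R(52m+12k)\le n_l$ labels, and $\vartheta\le\min\{1/2,\,CRp/n_l\}$. The grid has one price, so $\widehat q=v/|v|$.

By (C.4), $\mathbb E|v|\le4+\vartheta^Rk$ and $\mathbb E\operatorname{tr}\{V_\circ^{-1}V(v)\}\le2p$. With probability at least $3/4$, both quantities are at most eight times these bounds. Since $V(\widehat q)\preceq\max(1,|v|)V(v)$, (C.1) and (C.5) give
$$\operatorname{Eff}(\widehat q)\ge\{128e\,(4+\vartheta^Rk)\}^{-1}.$$

*(b)* Take $\beta=1/\lceil18\epsilon^{-4}\rceil$ and $m=\lceil18pk^{1/R}/\beta^4\rceil$. The label count is as claimed, and $\vartheta\le\beta k^{-1/R}$. By (C.4), $\mathbb E|v|\le|q^\circ|+12\beta/\epsilon$. Consequently,
$$\chi=\sum_j\frac{(v_j-q_j^\circ)^2}{v_j}=|v|-2|q^\circ|+\sum_j\frac{(q_j^\circ)^2}{v_j}$$
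has expectation at most $12\beta/\epsilon+6\beta\le\epsilon^3$. So $\chi\le\epsilon^2$ with probability at least $1-\epsilon$.

On this event, Cauchy–Schwarz gives $\big||v|-|q^\circ|\big|\le\epsilon|v|^{1/2}$. Hence $|v|\le1+2\epsilon$ and $|q^\circ|-|v|\le\epsilon$. By (C.2),
$$\operatorname{tr}\{V_\circ^{-1}V(v)\}=p+\gamma_\circ(\chi+|q^\circ|-|v|)\le(1+2\epsilon)p.$$

The selection rule gives $\widehat\gamma\le\gamma_1$. On fixed labels, lowering the price can only raise each score and lower each $A_t$, by induction on $t$. Thus $u^{\widehat\gamma}\ge v$ and $\widehat q\ge v/(1+2\epsilon)$ coordinatewise. By (C.1) and (C.5),
$$\operatorname{Eff}(\widehat q)\ge e^{-\epsilon}(1+2\epsilon)^{-2}\ge1-5\epsilon.\qquad\square$$

## D Limitations

- **Constants.** We have not optimized them. The results describe growth in $k$ and $p$ and do not contradict OptAPI's low-dimensional experiments.
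- **Model.** The upper bound assumes centered Gaussian residuals. The lower bounds use vector labels and do not cover regression with a scalar response.
- **Conditioning.** The hard instances have widely separated scales. For the pilot-size bound in Corollary 1, polynomial separation is enough when $R$ is fixed. Indeed, the proof of Theorem 1 with $h=0$ gives $\operatorname{Eff}(\widehat q)\le3(6b_0)^{1/2}$, with all eigenvalues within a factor $(Rkp)^{O(R)}$ of each other. The instances of Theorem 2 are also polynomially conditioned.
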